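# Nearest-neighbour stochastic mean-shift locates high-dimensional Gaussian modes that its deterministic counterparts miss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mean-shift (SMS) moves one randomly chosen point at a time to the mean of its neighbours. It has been claimed to resist false modes in noisy, high-dimensional data. We prove such an advantage for its Euclidean $k$-nearest-neighbour version. Suppose that a fixed fraction of $n$ points of $\mathbb R^d$ form a Gaussian component of covariance at most $\sigma^2I$, that the other points are arbitrary but independent of it, and that $9\log n\le d=o(n)$. For a suitable $k$, linearly many steps bring most of the component within $O(\sigma d^{1/3}\log^{1/6}n)$ of its mean. In contrast, on a mixture of two Gaussians with unequal variances, mean-shift and blurring mean-shift miss one of the means at separations as large as $\sigma\sqrt d/2$, for every $k$ and every number of iterations. When all means and outliers lie in a ball that is small compared with the noise, the guarantee for SMS tolerates polynomially many outliers, and in that model its order is optimal. The guarantees concern SMS stopped after a suitable finite number of steps.

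## 1. Introduction

Mean-shift (MS) [1] and blurring mean-shift (BMS) [2] cluster a sample by repeatedly replacing points with local averages. MS averages over the original sample, whereas BMS moves all points simultaneously and then averages over their new positions. Lapidot, Sepulcre and Trigano [3] study a third scheme, *stochastic mean-shift* (SMS), in which a single random point moves at each step. They argue that this protects against false modes in noisy or high-dimensional data, and they report gains over MS in speaker clustering, using a $k$-nearest-neighbour version. Their theorems, like those of the sequel [4], show that the partition eventually stabilizes. They do not relate it to the distribution of the data, and we know of no earlier statistical guarantee for SMS.

Several neighbouring questions have been studied. MS is consistent in fixed dimension [5], and its nearest-neighbour form is developed in [6]. Nearest-neighbour SMS on the line reaches consensus when $n<2k$ [7]. Local averaging denoises a manifold when the length $\sigma\sqrt d$ of the noise is at most of the order of its reach [8]. When the noise is much longer than the distances between the means, the least noisy points can become the nearest neighbours of all the others [9, 10]. Methods designed for unequal noise levels include [11, 12]. Dedicated algorithms for spherical Gaussian mixtures succeed at separation about $\sigma d^{1/4}$ using distances [13, 14], and at smaller separation using spectral projections [15]. We do not improve on those algorithms. Our question is whether the update schedule alone changes what mean-shift can find.

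We show that it does, by a power of the dimension. All three algorithms are taken with Euclidean $k$-nearest neighbourhoods. Put $\rho_*=\sigma d^{1/3}\log^{1/6}n$.

- If $9\log n\le d=o(n)$ and $k$ is of order $(d/\log n)^{1/3}$, then $O(n)$ steps of SMS bring most points of a Gaussian component of fixed weight within $O(\rho_*)$ of its mean. The rest of the sample need only be independent of the component (Theorem 1).
- On a two-component mixture with unequal variances, the error of MS and BMS can be of order $\sigma\sqrt d$, whatever $k$ and the number of iterations (Theorem 3).
- In a noise-dominated model, the guarantee for SMS does not depend on the weight of the component (Theorem 2). With polynomially many outliers, no $k$ up to the size of the component improves on the order $\rho_*$ (Theorem 4).

The mechanism is as follows. A point captured by a false mode does not land exactly on it: it keeps a fraction $1/k$ of its own position. Under BMS all points make this move together, and their mean is lost. Under SMS the first few captured points become the neighbours of the next ones, which land slightly closer to their mean. After about $k^2\log k$ such moves the chain has reached the mean, while almost all of the sample has not yet moved.

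The one-step estimate is of the kind used for the Frank–Wolfe and Gilbert algorithms [16, 17]. The closest phenomenon we know of is due to Lederman et al. [18], who show that Hartigan's one-point updates for $k$-means avoid spurious fixed points that trap Lloyd's algorithm in high dimension. Their result concerns fixed points, whereas ours follows the trajectory.

Section 2 describes the algorithms and Section 3 states the results. Section 4 applies them to mixture clustering with a practical stopping rule. The proofs are in the supplementary material.

## 2. Description of the nearest-neighbour algorithms

Throughout, $n\ge3$, $2\le k\le n-1$ and $d\ge9\log n$. The letters $C,c$ denote positive absolute constants. Table 1 collects the notation.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $\nu=2\sigma\sqrt d$ | bound on the length of a noise vector |
| $\lambda=3\sigma\sqrt{\log n}$ | bound on the noise in one fixed direction |
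| $\rho=\max\{2\nu/\sqrt k,\ 8k\lambda\}$ | accuracy with $k$ neighbours |
| $k_*=\lceil(d/\log n)^{1/3}\rceil$ | recommended value of $k$ |
| $\rho_*=\sigma d^{1/3}\log^{1/6}n$ | for $k=k_*$, one has $\rho\le48\rho_*$ |
| $B=2k^2\log n$ | bound on the length of the initial chain |

**Definition 1.** A set $I\subseteq[n]$ is a *component* with mean $\mu$ if $x_i=\mu+\xi_i$ for $i\in I$, where the $\xi_i$ are independent centred Gaussian vectors with covariances $\Sigma_i\preceq\sigma^2I_d$, and $(\xi_i)_{i\in I}$ is independent of $(x_j)_{j\notin I}$. Its size is $m=|I|$ and its weight is $w=m/n$.

The covariances may differ from point to point and may vanish. The algorithms know neither $\sigma$ nor the components.

### 2.1. Mean-shift and blurring mean-shift

The *neighbours* of $i$ in a state $\mathcal X=[x_j]_{j\in[n]}$ are the $k-1$ points nearest to $x_i$ among those of index $j\ne i$. Ties go to the smaller index. Writing $H_i$ for the set of their indices, let
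$$\mathcal S_k(i;\mathcal X)=\frac1k\Big(x_i+\sum_{j\in H_i}x_j\Big).$$
An iteration of BMS replaces every $x_i$ by $\mathcal S_k(i;\mathcal X)$ at once. MS starts from $y=x_i$ and repeatedly replaces $y$ by the mean of the $k$ original points nearest to it.

### 2.2. Stochastic mean-shift

A step of SMS draws $i$ uniformly, independently of the past, and replaces $x_i$ alone by $\mathcal S_k(i;\mathcal X)$. We say that the step *selects* the indices in $H_i$. This is the rule of [3, Section 5], with Euclidean distance in place of the PLDA score.

We generate the draws by independent Poisson clocks of rate one, one for each index, independent of the data. Time $T$ then corresponds to a Poisson number of steps with mean $nT$. Let $x_i(t)$ be the position of point $i$ at time $t$, so that $x_i(0)=x_i$. Let $\tau_i$ be the time of its first update, and $N_i(T)$ its number of updates in $[0,T]$. For $i$ in a component with mean $\mu$, we measure the error by
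$$D_i(T)=\sup_{\tau_i\le t\le T}\|x_i(t)-\mu\|,$$
with $D_i(T)=0$ if $\tau_i>T$. The expected fraction of points not yet updated is $e^{-T}$.

## 3. Theoretical results

### 3.1. Contraction property of a first update

Call an index $i$ *fresh* if no step selects it before time $\tau_i$. Call $i\in I$ *regular* if $\|\xi_i\|\le\nu$ and, in case $i$ is fresh,
$$|\langle\xi_i,x_j(\tau_i-)-\mu\rangle|\le\lambda\,\|x_j(\tau_i-)-\mu\|\qquad\text{for all }j\ne i.\tag{1}$$

**Lemma 1.** *Each $i\in I$ is regular with probability at least $1-2n^{-7/2}$. Suppose that $i$ is fresh and regular, and that just before $\tau_i$ at least $k-1$ other points lie within distance $r\ge\rho$ of $\mu$. Then*
$$\|x_i(\tau_i)-\mu\|\le\Big(1-\frac1{2k}\Big)r.$$

The actual neighbours of $i$ need not belong to its component. Iterating the lemma places $k-1$ points near $\mu$ at a very early time.

**Proposition 1.** *Let $T\ge1$ and suppose that $t_0:=4Be^T/m\le1$. With probability at least $1-2n^{-2}$, the following hold.*

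1. *All indices of $I$ are regular, and at most $8Be^T$ of them are updated by time $t_0$.*
2. *If at most $B$ of the latter are not fresh, there are $k-1$ points, called anchors, that lie within $\rho$ of $\mu$ and are not updated during $(t_0,T]$. Every update of a point $x$ during $(t_0,T]$ then at most doubles $\|x-\mu\|+\rho$.*

### 3.2. Mode recovery results for SMS

The main result makes no geometric assumption on the rest of the sample.

**Theorem 1.** *Let $I$ be a component of weight $w$. For all $T\ge1$ and $r>0$,*
$$\frac1m\sum_{i\in I}\mathbb P\big(D_i(T)>r\big)\le\frac{Ce^T\sigma}{r}\left(\sqrt{\frac{Td}{wk}}+k\sqrt{\log n}\right)+\frac{Ce^{2T}k^3\log n}{w^2n}.$$

For $k=k_*$ and fixed $w$ and $T$, the right-hand side is $O(\rho_*/r+d/n)$. The dependence on $w$ disappears when the noise is large compared with everything else.

**Definition 2.** Let $\kappa\ge1$. The sample is *noise-dominated with ratio $\kappa$* if $x_i=s_i+\xi_i$, where:

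- the $s_i$ are deterministic, and $\|s_i\|\le\sigma\sqrt d/(200\kappa^2)$;
- the $\xi_i\sim\mathcal N(0,\sigma_i^2I_d)$ are independent;
- either $\sigma_i\in[\sigma/\kappa,\sigma]$, and $i$ is called *noisy*, or $\sigma_i=0$, and $i$ is called an *outlier*.

Its components are the classes of noisy indices with a common $s_i$.

In the next two statements the sample is noise-dominated, and $k\ge C_\kappa$, $d\ge C_\kappa\log n$ for a sufficiently large $C_\kappa$ depending only on $\kappa$.

**Proposition 2.** *If $n\ge8k^2$, then with probability at least $1-C/n$, at most $2k^2$ noisy indices are not fresh, and every position created by an update lies within $2\rho$ of the convex hull of the $s_i$.*

**Theorem 2.** *For a given $T$, each of the following holds with probability at least $1-C/n$.*

1. *If $T\ge1$, then in every component all but $18e^Tk^2\log n$ points satisfy*
$$D_i(T)\le2^{N_i(T)}\rho.$$
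2. *If $T\ge2\log n$ and the $s_i$ lie in an affine subspace of dimension $q$, then all points are updated by time $2\log n$, and in every component all but $C\big(k^2\log n+k(1+\sqrt k)^qT\big)$ points satisfy*
$$D_i(T)\le100\rho T.$$

The number of exceptional points depends on $n$ only through $\log n$.

### 3.3. Lower bounds

The deterministic algorithms satisfy no comparable guarantee, even for two components of equal size.

**Theorem 3.** *Let the sample consist of $n/2$ points of law $\mathcal N(\mu_1,\sigma_1^2I_d)$ and $n/2$ points of law $\mathcal N(\mu_2,\sigma^2I_d)$, all independent. Suppose that*
$$0\le\sigma_1\le\sigma/2,\qquad\Delta:=\|\mu_1-\mu_2\|\le\sigma\sqrt d/2,\qquad d\ge C\log n.$$
*With probability at least $1-C/n$, the following hold for every $k$ and every position $y$ produced by one or more iterations of MS or of BMS.*

1. *$\|y-\mu_2\|\ge\Delta/2-\lambda$.*
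2. *If $k\le n/2$, then $\|y-\mu_1\|\le\rho$.*
3. *If $\sigma_1=0$ and $3\le k\le n/2$, then all $n$ points converge to $\mu_1$ under either algorithm.*

For SMS, the accuracy in Theorem 2 has the right order, including the logarithm.

**Theorem 4.** *Let $2\le k\le m$ and $d\ge C\log m$. To a component of $m$ points of law $\mathcal N(0,\sigma^2I_d)$, one can add deterministic outliers so that $n\le m^{315}$, the sample is noise-dominated with ratio $1$, and the following holds with probability at least $1-C/m$. For every order of updates, every point of the component stays at distance at least*
$$c\,\sigma\max\Big\{d^{1/3}\log^{1/6}m,\ \min\big(k\sqrt{\log m},\sqrt d\big)\Big\}$$
*from its mean. Under SMS these points almost surely converge to $m$ distinct limits.*

## 4. Application to Gaussian mixture clustering

In practice SMS is halted once enough points have a small last shift [3, Section 3.3]. We formalize this as the *$(\varepsilon,\eta)$-rule*: stop as soon as at least $(1-\varepsilon)n$ points have been updated and have moved by at most $\eta$ at their latest update.

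**Corollary 1.** *Fix $w,\varepsilon\in(0,1)$. Let the sample be partitioned into components of weights at least $w$, whose means are at least $\Delta$ apart. Take $k=k_*$, and suppose that*
$$n/d\to\infty,\qquad\Delta/\rho_*\to\infty,\qquad\eta/\rho_*\to\infty.$$
*With probability tending to one, the $(\varepsilon,\eta)$-rule stops SMS within $Cn\log(2/\varepsilon)$ steps. At that moment, at least $(1-\varepsilon-o(1))n$ points lie within $\Delta/5$ of their own means.*

Two of these points belong to the same component if and only if their distance is less than $\Delta/2$.

The mixture of Theorem 3 is covered by the corollary when $n/d\to\infty$ and $\rho_*\ll\Delta\le\sigma\sqrt d/2$. In this range, with the same data and the same $k=k_*$, SMS gathers most of each component around its own mean. MS and BMS put both components in a ball of radius $o(\Delta)$ around $\mu_1$.

Longer runs are covered by Theorem 2. Consider a noise-dominated mixture of $R$ components satisfying its hypotheses, and let $2\log n\le T\le\Delta/(500\rho)$. With probability at least $1-C/n$, all but $CR\big(k^2\log n+k(1+\sqrt k)^{R-1}T\big)$ points stay within $\Delta/5$ of their means throughout $[2\log n,T]$.

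## 5. Conclusion

For Euclidean nearest-neighbour mean-shift in the models above, moving one point at a time reduces the worst-case error in locating a Gaussian mode from order $\sigma\sqrt d$ to order $\sigma d^{1/3}\log^{1/6}n$. This supports the claim of [3] about false modes, and it gives a rule for choosing $k$.

The results have three limitations. The constants are not optimized, so the comparison is asymptotic. The upper bounds hold over finite time horizons, and we have not shown that they persist in the limit of an infinite run. Finally, cosine and PLDA scores are not covered. It also remains open whether the exponent $1/3$ can be lowered to $1/4$ in the absence of outliers.

## Supplementary material

Besides Chernoff bounds, we use two standard facts [19].

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.
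- A $d\times s$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt s$.

In particular, if $\xi$ is centred Gaussian with covariance at most $\sigma^2I_d$, and $z$ is independent of $\xi$, then
$$\mathbb P(\|\xi\|>\nu)\le n^{-9/2},\qquad\mathbb P\big(|\langle\xi,z\rangle|>\lambda\|z\|\big)\le2n^{-9/2}.\tag{2}$$

For independent $\xi_i\sim\mathcal N(0,\sigma_i^2I_d)$ with $\sigma_i\le\sigma$, the following therefore hold with probability at least $1-C/n$, for all $i\ne j$:
$$\|\xi_i\|\le\nu,\qquad\big|\|\xi_i\|-\sigma_i\sqrt d\big|\le4\sigma_i\sqrt{\log n},\qquad|\langle\xi_i,\xi_j\rangle|\le\lambda\nu.\tag{3}$$

Expanding the successive averages writes every position as a convex combination $\sum_lp_lx_l$ of the initial points. We call $p_l$ the *coefficient* of $l$. If (3) holds and $p_l\le a/k$ whenever $\sigma_l>0$, then
$$\Big\|\sum_lp_l\xi_l\Big\|^2\le\frac{a\nu^2}k+\lambda\nu\le\Big(\frac a4+\frac1{16}\Big)\rho^2.\tag{4}$$
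The last inequality uses $\rho^2\ge4\nu^2/k$ and $\rho^2\ge(2\nu/\sqrt k)(8k\lambda)$.

### Proof of Lemma 1

Run SMS on the sample with point $i$ removed, using the same clocks. This run and $\tau_i$ are jointly independent of $\xi_i$. If $i$ is fresh, the other points follow the same trajectories in both runs until $\tau_i$. Apply (2) to the $n-1$ positions of the reduced run at time $\tau_i$, centred at $\mu$. A union bound gives the first assertion.

For the second, take $\mu=0$. The neighbours of $i$ are the points $z$ with the smallest values of
$$f(z)=\|z-\xi_i\|^2-\|\xi_i\|^2=\|z\|^2-2\langle\xi_i,z\rangle.$$
By (1), at least $k-1$ candidates have $f(z)\le r^2+2\lambda r$. Every neighbour thus satisfies $\|z\|^2-2\lambda\|z\|\le r^2+2\lambda r$, so that $\|z\|\le r':=r+2\lambda$.

Let $\bar z$ be the mean of the neighbours and let $\theta=1-1/k$. Then $\|\bar z\|\le r'$ and $\langle\xi_i,\bar z\rangle\le\lambda r'$. The new position $y=\xi_i/k+\theta\bar z$ satisfies
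$$\|y\|^2\le\frac{\nu^2}{k^2}+\frac{2\theta\lambda r'}k+\theta^2r'^2\le\frac{\nu^2}{k^2}+\Big(\theta r'+\frac\lambda k\Big)^2\le\frac{\nu^2}{k^2}+(\theta r+2\lambda)^2.$$
Using $\sqrt{a^2+b}\le a+b/(2a)$, $\theta\ge1/2$ and $r\ge\rho$, we obtain
$$\|y\|\le r-\frac rk+2\lambda+\frac{\nu^2}{k^2r}\le r-\frac rk+\frac r{4k}+\frac r{4k}.\qquad\blacksquare$$

### Proof of Proposition 1

Call $i\in I$ a *marker* if $\tau_i\le t_0$ and $N_i(T)=1$. This has probability $t_0e^{-T}$, so the number of markers is binomial with mean $4B$. It is at least $2B$, except with probability $e^{-B/2}\le n^{-4}$.

The number of $i\in I$ with $\tau_i\le t_0$ is binomial with mean at most $4Be^T$. It exceeds $8Be^T$ with probability at most $n^{-4}$. Together with Lemma 1, these bounds show that with probability at least $1-2n^{-2}$, assertion 1 holds and there are at least $2B$ markers.

Under the hypothesis of assertion 2, at least $B$ markers are fresh. Put $J=\lceil k\log k\rceil$, so that $J\ge2$ and $(k-1)J\le B$. Order the fresh markers by update time, and split the first $(k-1)J$ into $J$ consecutive groups of size $k-1$. Let
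$$r_j=\max\Big\{\rho,\ \Big(1-\frac1{2k}\Big)^j\nu\Big\}.$$

We claim that group $j$ lands within $r_j$ of $\mu$. While group 1 is being updated, the points of group 2 are still at their initial positions, within $r_0$ of $\mu$. Lemma 1 gives the claim for $j=1$. While group $j\ge2$ is being updated, the points of group $j-1$ remain where they landed, because they are markers. Lemma 1 gives the induction step.

Since $(1-\frac1{2k})^J\nu\le\nu/\sqrt k\le\rho$, the last group provides the anchors.

Finally, a point $x$ updated during $(t_0,T]$ has the $k-1$ anchors within distance $\|x-\mu\|+\rho$. It therefore moves by at most that amount, which proves the doubling bound. $\blacksquare$

### Proof of Theorem 1

Take $\mu=0$. We may assume $t_0\le1$, since otherwise the claimed bound exceeds one.

**Existence of anchors.** Let $Z$ be the number of indices with $\tau_i\le t_0$ that are not fresh. At time $t$, first updates of previously selected indices occur at a rate at most $k$ times the number of steps made so far. Hence
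$$\mathbb EZ\le\int_0^{t_0}knt\,dt,\qquad\mathbb P(Z>B)\le\frac{knt_0^2}{2B}=\frac{16e^{2T}k^3\log n}{w^2n}.\tag{5}$$
By Proposition 1, the anchors exist outside this event and another of probability at most $2n^{-2}$.

After time $t_0$, many indices may cease to be fresh. We therefore replace (1) by a bound that holds in all directions at once.

**A uniform bound on the noise.** For $S\subseteq I$ of size $s$, let $\Xi_S$ be the matrix with columns $\xi_i$, $i\in S$. Adding independent Gaussian columns of covariances $\sigma^2I_d-\Sigma_i$ and applying Jensen's inequality gives $\mathbb E\|\Xi_S\|\le\sigma(\sqrt d+\sqrt s)$.

The norm $\|\Xi_S\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. It exceeds its mean by more than $2\sigma\sqrt{s\log n}$ with probability at most $n^{-2s}$. There are at most $n^s$ sets of size $s$, so the event
$$\mathcal E=\big\{\|\Xi_S\|\le\nu/2+\lambda\sqrt{|S|}\ \text{ for all }S\subseteq I\big\}$$
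has probability at least $1-2/n$. It depends only on the initial data.

Given a unit vector $u$, let $S=\{i\in I:|\langle\xi_i,u\rangle|>2\lambda\}$ and $A=\|\Xi_S^{\top}u\|$. Then $A\ge2\lambda\sqrt{|S|}$, so on $\mathcal E$ we have $A\le\nu/2+A/2$. Thus, for every unit vector $u$,
$$\sum_{i\in I}\langle\xi_i,u\rangle^2\,\mathbf 1\{|\langle\xi_i,u\rangle|>2\lambda\}\le\nu^2.\tag{6}$$

Let $u_j(t)=x_j(t)/\|x_j(t)\|$, with $u_j(t)=0$ if $x_j(t)=0$, and put
$$V_i(t)=\sum_{j\ne i}\langle\xi_i,u_j(t)\rangle^2\,\mathbf 1\{|\langle\xi_i,u_j(t)\rangle|>2\lambda\}.$$
On $\mathcal E$, inequality (6) gives $\sum_{i\in I}V_i(t)\le n\nu^2$ at all times. Since each clock has rate one,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i\in I}V_i(\tau_i-)\mathbf 1\{\tau_i\le T\}\Big]=\mathbb E\Big[\mathbf 1_{\mathcal E}\int_0^T\sum_{i\in I}V_i(t)\mathbf 1\{t<\tau_i\}\,dt\Big]\le n\nu^2T.\tag{7}$$

**The first update.** Put $\beta_i=\big(4\lambda^2+V_i(\tau_i-)/(k-1)\big)^{1/2}$. For a set $H$ of $k-1$ indices other than $i$, let $r_H^2$ be the mean of $\|x_j(\tau_i-)\|^2$ over $j\in H$. The Cauchy–Schwarz inequality gives
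$$\Big|\frac1{k-1}\sum_{j\in H}\langle\xi_i,x_j(\tau_i-)\rangle\Big|\le\beta_ir_H.$$

Suppose that the anchors exist and that $t_0<\tau_i\le T$. The mean of $\|z\|^2-2\langle\xi_i,z\rangle$ over the neighbours of $i$ is at most its mean over the anchors. Therefore
$$r_{H_i}^2-2\beta_ir_{H_i}\le\rho^2+2\beta_i\rho,$$
which gives $r_{H_i}\le\rho+2\beta_i$. On $\mathcal E$ we also have $\|\xi_i\|/k\le\nu/k\le\rho$, so $\|x_i(\tau_i)\|\le2\rho+2\beta_i$.

**Later updates.** The doubling bound of Proposition 1 now gives
$$D_i(T)\le Y_i:=2^{N_i(T)-1}(3\rho+2\beta_i).$$
Given the data and the history up to $\tau_i\le T$, the variable $N_i(T)-1$ is Poisson with mean $T-\tau_i$. The conditional mean of $2^{N_i(T)-1}$ is thus at most $e^T$. By (7) and the Cauchy–Schwarz inequality,
$$\frac1m\sum_{i\in I}\mathbb E\big[Y_i\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\tau_i\le T\}\big]\le e^T\left(3\rho+4\lambda+2\nu\sqrt{\frac{2T}{wk}}\right).$$

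Markov's inequality yields the first term of the theorem. The excluded events are the absence of anchors, the failure of $\mathcal E$, and $\tau_i\le t_0$. Their total probability is at most $\mathbb P(Z>B)+2n^{-2}+2/n+t_0$, which by (5) is bounded by the second term. $\blacksquare$

### Proof of Proposition 2

Choose units in which $\sigma\sqrt d=1$, and let $\gamma=1/(100\kappa^2)$. Then $\|s_i\|\le\gamma/2$. Take $C_\kappa$ so large that $9\nu^2/k+\lambda\nu\le\gamma^2/4$, and assume (3).

Assume also that the first $2k$ steps update at least $k$ distinct indices. Otherwise at least $k$ of these steps repeat an earlier index, which has probability at most $4^k(2k/n)^k\le8/n$, because $n\ge8k^2$.

Call a position *inner* if every noisy index has coefficient at most $9/k$ in it. By (4), an inner position has norm at most $\gamma$ and lies within $2\rho$ of the convex hull of the $s_i$. The initial positions of the outliers are inner.

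Call a noisy point *raw* until its first update. By (3), distinct raw points satisfy
$$\frac3{4\kappa}\le\|x_j\|\le3,\qquad|\langle x_i,x_j\rangle|\le3\gamma.$$
Let $x_j$ be raw and let $z$ be inner. If $x$ is inner, or is a raw point other than $x_j$, then
$$\|x-x_j\|^2-\|x-z\|^2\ge\frac9{16\kappa^2}-\gamma^2-12\gamma>0.\tag{8}$$
Thus inner points are always preferred to raw ones.

Fix a noisy index $j$, and let $W$ be the sum of its coefficients in all positions created so far. The next position has coefficient at most $(1+W)/k$. Each step therefore multiplies $1+W$ by at most $1+1/k$. All positions created in the first $2k$ steps consequently have coefficient at most $e^2/k<8/k$, and are inner.

We continue by induction on the later steps. There are always at least $k$ inner points, so by (8) only inner points are selected. While $j$ is raw, its coefficient in the other points thus stays at most $8/k$. Its own first update creates a coefficient of at most $9/k$. Once $j$ is no longer raw, averaging cannot increase its largest coefficient.

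Hence every created position is inner. Raw points are selected only during the first $2k$ steps, so at most $2k(k-1)$ noisy indices are not fresh. $\blacksquare$

### Proof of Theorem 2

**Assertion 1.** There is nothing to prove for a component with $m<4Be^T$. If a larger component exists, then $n\ge8k^2$ and Proposition 2 applies. At most $2k^2\le B$ noisy indices are then not fresh.

Apply Proposition 1 to each larger component, with a union bound over at most $n$ of them. Each has anchors. By Lemma 1, each of its fresh indices with $t_0<\tau_i\le T$ lands within $\rho$ of the mean. The doubling bound gives $D_i(T)\le2^{N_i(T)}\rho$. The exceptions number at most $8Be^T+B\le18e^Tk^2\log n$.

**Assertion 2.** Some point is not updated by time $2\log n$ with probability at most $1/n$.

The convex hull of the $s_i$ lies in a $q$-dimensional ball of radius $\nu$. By the volume bound, it is covered by $Q$ balls of radius $\rho$, where
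$$Q\le(1+2\nu/\rho)^q\le(1+\sqrt k)^q.$$
We need only consider components with $m\ge C(B+kQT)$, for a large $C$. If one exists, Proposition 2 applies, and all updated points lie in the $Q$ concentric balls of radius $3\rho$.

Call an update *sparse* if the point has been updated before and lies in one of these balls that contains fewer than $k$ updated points. Any other update, apart from a first one, moves the point by at most $6\rho$. Sparse updates occur at total rate at most $kQ$.

A Poisson variable of mean $a$ exceeds $8a$ with probability at most $e^{-8a}$. Outside an event of probability $C/n$, there are therefore at most $8kQT$ sparse updates by time $T$, and $N_i(T)\le8T$ for all $i$. Consequently,
$$\text{all but }8kQT\text{ points travel at most }48\rho T\text{ during }(\tau_i,T].\tag{9}$$

Now apply the proof of assertion 1 with horizon $1$. Of the points of a component that are first updated by time $1$, all but $9eB$ land within $\rho$ of its mean. By a Chernoff bound, at least $m/2$ points of the component are updated by then, except with probability $n^{-2}$. By (9), at least
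$$m/2-9eB-8kQT\ge k$$
points stay within $\rho+48\rho T$ of the mean throughout $[1,T]$.

By Lemma 1, every fresh index of the component with $1<\tau_i\le T$ lands within the same radius. A second use of (9) gives $D_i(T)\le\rho+96\rho T$, with at most $C(B+kQT)$ exceptions. $\blacksquare$

### Proof of Theorem 3

We may assume $n\ge8$. Write $x_j=s_j+\xi_j$ with $s_j\in\{\mu_1,\mu_2\}$, and let $v_j\in\{\sigma_1^2,\sigma^2\}$ be the variance of each coordinate of $\xi_j$. With probability at least $1-C/n$, the bounds (3) hold and $|\langle\xi_j,\mu_2-\mu_1\rangle|\le\lambda\Delta$ for all $j$.

For a convex combination $y=\sum_lp_lx_l$, put $s(y)=\sum_lp_ls_l$ and $\xi(y)=\sum_lp_l\xi_l$. Expanding the square gives
$$\|y-x_j\|^2-\|\xi(y)\|^2=(1-2p_j)v_jd+\|s(y)-s_j\|^2+O(\lambda\nu).$$
For $d\ge C\log n$, the error term is at most $0.01\,\sigma^2d$. The right-hand side is then at most $0.51\,\sigma^2d$ for $j$ in the first component. It is at least $0.59\,\sigma^2d$ for $j$ in the second component with $p_j\le1/5$. Every point of the first component is thus nearer to $y$ than every such point of the second.

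Consider MS started at $x_i$.

- If $k\le n/2$, induction shows that no index of the second component, other than possibly $i$, ever enters the average. That component has total coefficient at most $1/k$.
- If $k>n/2$, then $k\ge5$, and every average contains the whole first component. The second has total coefficient at most $1/2$.

In both cases every individual coefficient is at most $1/k$. The first iteration of BMS agrees with that of MS. Its later iterations take convex combinations, which preserve all these bounds.

Projecting onto $\mu_2-\mu_1$ gives assertion 1. For $k\le n/2$, inequality (4) gives
$$\|y-\mu_1\|\le\Delta/k+\sqrt{5/16}\,\rho\le\rho,$$
which is assertion 2.

Finally, let $\sigma_1=0$ and $3\le k\le n/2$. The first iteration sends every $x_i$ to $\mu_1+(x_i-\mu_1)/k$. For BMS the new state is a homothetic copy of the old one, so the same map is applied at every iteration. For MS and $i$ in the second component, the first iterate is strictly nearer to $\mu_1$ than to $x_i$. The second iterate is therefore $\mu_1$, which is a fixed point. $\blacksquare$

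### Proof of Theorem 4

Take $\sigma=1$, and put
$$\ell=3\sqrt{\log m},\qquad q=\lceil50\ell^2\rceil,\qquad r=\max\Big\{(d\ell/2)^{1/3},\ \min\big(k\ell,\sqrt d/200\big)\Big\}.$$
For $d\ge C\log m$, we have $q\le d$ and $\ell\le r\le\sqrt d/200$.

Place $k$ outliers at each of the $2^q$ *sites* $rv/\sqrt q$, where $v\in\{-1,1\}^q\times\{0\}^{d-q}$. The sample is noise-dominated and $n=m+k2^q\le m^{315}$. Each outlier has $k-1$ others at distance zero, so the outliers never move.

Let $h_i$ be the site nearest to $\xi_i$. It is almost surely unique, and its signs are those of the first $q$ coordinates of $\xi_i$. The quantity $\langle\xi_i,h_i\rangle/r$ is a $1$-Lipschitz function of $\xi_i$, with mean $\sqrt{2q/\pi}\ge5\ell$. For $j\ne i$, the pair $(\xi_j,h_j)$ is independent of $\xi_i$. Hence, with probability at least $1-C/m$, for all $i\ne j$,
$$\langle\xi_i,h_i\rangle\ge4\ell r,\qquad\langle\xi_i,h_j\rangle\le\ell r,\qquad\langle\xi_i,\xi_j\rangle\le\ell\|\xi_j\|,\qquad\|\xi_j\|^2\ge d/2.$$

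Put $f_i(z)=\|z\|^2-2\langle\xi_i,z\rangle$, so that $f_i(h_i)\le r^2-8\ell r$. Let $y_j(a)=(1-a)h_j+a\xi_j$. We claim that
$$f_i(y_j(a))\ge r^2-6\ell r\qquad\text{for }j\ne i\text{ and }a\in[0,1/k]\cup\{1\}.\tag{10}$$

For $a=1$, we have $f_i(\xi_j)\ge\|\xi_j\|^2-2\ell\|\xi_j\|\ge r^2$. For $a\le1/k$, the inequality $\langle\xi_j,h_j\rangle\ge0$ gives
$$f_i(y_j(a))\ge r^2-2\ell r+\big(a^2\|\xi_j\|^2-2ar^2-2a\ell\|\xi_j\|\big).$$
There are two cases.

- If $r=(d\ell/2)^{1/3}$, minimizing over $a$ bounds the bracket below by $-(r^2/\|\xi_j\|+\ell)^2\ge-2\ell r-2\ell^2$.
- Otherwise $r\le k\ell$, and the bracket is at least $-2r^2/k-\ell^2\ge-2\ell r-\ell^2$.

Since $\ell\le r$, this proves (10).

Consider the closed ball centred at $\xi_i$ whose boundary passes through $h_i$. It contains no other site, and none of the points $y_j(a)$ in (10). For any $x$ on the segment $[h_i,\xi_i]$, the ball centred at $x$ through $h_i$ is contained in it. By induction on the steps, the neighbours of $i$ are therefore always outliers at $h_i$. After $p$ updates, its position is $y_i(k^{-p})$.

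Finally,
$$\|y_i(a)\|^2\ge\big((1-a)^2+a^2\big)r^2\ge r^2/2,$$
which gives the distance bound. Under SMS, point $i$ converges to $h_i$ almost surely. These limits are distinct, by (10) with $a=0$. $\blacksquare$

### Proof of Corollary 1

Choose $T\ge1$ with $(1+T)e^{-T}=\varepsilon/2$, so that $T\le C\log(2/\varepsilon)$. Put $r=\min\{\Delta/5,\eta/2\}$. We have $r/\rho_*\to\infty$ and $k_*^3\log n\le8d=o(n)$. By Theorem 1 and Markov's inequality, with probability tending to one, all but $o(n)$ points satisfy $D_i(T)\le r$.

With probability tending to one, at most $2nT$ steps are made by time $T$, and at least $(1-\varepsilon/2-o(1))n$ points are updated twice or more. A point updated at least twice and satisfying $D_i(T)\le r$ has last shift at most $2r\le\eta$. The rule therefore stops the algorithm by time $T$.

When it stops, at least $(1-\varepsilon)n$ points have been updated. Since $D_i(T)$ is a supremum over time, all but $o(n)$ of them lie within $r\le\Delta/5$ of their means. $\blacksquare$
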